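\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\operatorname*{opt}}
\newcommand{\near}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Discounting on Both Time Scales:\\
the Bias of a Finite Game Can Be Any Limit-Computable Real}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-level games of Chatterjee and Majumdar, the upper level is discounted with a factor $\beta$ and the lower level has no rewards. We add rewards to the lower level and discount them with a fixed factor $\gamma$, on a clock that restarts at every upper-level state. The games are finite, have perfect information and rational data, and return to the upper level almost surely under all strategies. We ask what remains of the ordered field property as $\beta\to1$. The leading term of the value, the gain, exists and is a computable real. The next term, the bias, is rational in the original model. We show that in the extended model the possible biases are exactly the limits of computable sequences of rationals, which include Chaitin's $\Omega$. The bias may also fail to exist. Deciding whether it exists is $\Pi^0_3$-complete, and no algorithm separates bias $0$ from bias $1$. The constructions work for every rational $\gamma\in(0,1)$ and with positive rewards. They use both players and chance.
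\end{abstract}

\section{Introduction}

Discounted stochastic games are a standard model of repeated decisions against an adversary. When decisions are taken on two time scales, the model has to say which steps count as the passage of time. In the \emph{two-level discounted games} of Chatterjee and Majumdar~\cite{CM10}, only upper-level states give rewards and cause discounting. Between two such states the players play a reachability game at no cost. These games have pure memoryless optimal strategies, and they have the ordered field property: rational data give rational values. The same holds when the upper level is a mean-payoff game~\cite{CM12}.

There are finitely many pure memoryless strategies, so the value is a rational function of the discount factor $\beta$ near $1$. Without normalization it has the form
\[
g\cdot\frac{\beta}{1-\beta}+b+o(1)\qquad(\beta\to1),
\]
with $g$ and $b$ rational. The \emph{gain} $g$ is the long-run reward per upper-level step, and the \emph{bias} $b$ is the total reward in excess of the gain. Since Blackwell~\cite{Bla62}, these two numbers have been the basic description of what a patient player can achieve.

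Short-term interactions are rarely free. A firm that renegotiates a supply contract every season, for example, has costs and revenues on each day of each negotiation. It is natural to evaluate each lower-level game by a discounted sum of its own, with a second factor $\gamma$. Separate discounting within and across lower-level episodes appears in multi-time scale Markov decision processes (MDPs)~\cite{CFMS03} and in hierarchical reinforcement learning~\cite{HVHNP19}. We call the resulting games \emph{doubly discounted}. Throughout, we assume rational data and that every lower-level game ends almost surely.

Our main result determines the possible biases of these games. For every rational $\gamma\in(0,1)$ and every bounded computable sequence of rationals, we construct a game in which the value, after the gain is subtracted, has the same lower and upper limits as the sequence. Conversely, in every game these limits are those of a computable sequence. Hence a real number is a bias if and only if it is limit computable. It also follows that the bias cannot be approximated, and that its existence is $\Pi^0_3$-complete. The bias is the first term at which this can happen, because the gain always exists and is computable.

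For classical finite stochastic games, even with simultaneous moves, the value has a Puiseux expansion~\cite{BK76}, which excludes oscillation. Oscillating values were obtained by Vigeral~\cite{Vig13} with infinite action sets and by Ziliotto~\cite{Zil16} with unobserved states. The closest example that we know is due to Ziliotto~\cite{Zil19}, who makes the term of constant order oscillate in a game with infinitely many actions. For partially observable MDPs the limit value cannot be approximated~\cite{MHC03}, although it can be enumerated from below~\cite{CSZ22}. In our games the graph is finite and both players observe everything, and we obtain an exact description of the limits that occur.

Several ingredients of the proof are known. Two discount rates can force a player to change her move after a specific delay~\cite{FS94}. Waiting for an unlikely run of coin flips, to make a later move cheaper, is the mechanism of~\cite{Zil16}. Optimal values over a long horizon can iterate piecewise-linear programs and so simulate counter machines~\cite{BKNPS19}. Signed numbers can be stored as differences of values~\cite{PB24}, and bits can be read from base-$4$ expansions by piecewise-linear maps~\cite{SS95}.

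Technically, the obstacle is that a simulation by optimal values loses a constant factor in each step. Its result therefore affects only remote digits of the value, whereas we need it to move the value by a constant. Put $\eps=1-\beta$. We first create two differences between values that tend to $0$ but are much larger than $\eps$. We then round them, so that two opposing gadgets run for the same number of steps and their leading terms cancel exactly. What is left is the result of a long computation, and it is still much larger than $\eps$. This remainder serves as a threat that decides whether a payment of order $\eps$ is made. Over the roughly $1/\eps$ upper-level steps that matter, the payments add up to the prescribed number.

\section{Definitions}

\noindent{\bf Game graphs.}
As in~\cite{CM10}, a game graph is a finite directed graph $(S,E)$ in which every state has a successor. Each state belongs to player~1, to player~2, or to chance. A chance state has a rational probability distribution whose support is its set of successors. Strategies may use the history and may randomize. Player~1 maximizes the expected payoff and player~2 minimizes it. We write $\opt_{t\in E(s)}$ for the maximum, the minimum or the expectation over the successors of $s$, according to the owner of $s$. The graph is an MDP if one of the players owns no state.

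\head{Doubly discounted games.}
A \emph{doubly discounted game} consists of a game graph, a partition of $S$ into upper-level states $S_u$ and lower-level states $S_l$, rewards $r:S\to\Q$, and a rational $\gamma\in(0,1)$. We require the game to be \emph{proper}: from every state and under all strategies, $S_u$ is reached with probability~$1$. In~\cite{CM10} it is only required that player~1 can enforce this, so our examples meet that requirement too.

A play from an upper-level state splits into \emph{rounds}. Round $k\ge1$ consists of the $k$-th upper-level state $s_{k,0}$ and the lower-level states $s_{k,1},s_{k,2},\dots$ that follow it. For $\beta\in(0,1)$ the payoff is
\[
\sum_{k\ge1}\beta^kR_k,\qquad\text{where } R_k=\sum_{j\ge0}\gamma^j\,r(s_{k,j}).
\]
We have $|R_k|\le K$ for $K=\max_s|r(s)|/(1-\gamma)$. The value from $s\in S_u$ is denoted $V_\beta(s)$. If $r$ vanishes on $S_l$, then $(1-\beta)V_\beta(s)$ is the value defined in~\cite{CM10}.

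\head{Gain and bias.}
The \emph{gain} and the \emph{bias function} of $s\in S_u$ are
\[
g(s)=\lim_{\beta\to1}(1-\beta)V_\beta(s),\qquad
b_\beta(s)=V_\beta(s)-g(s)\,\frac{\beta}{1-\beta}.
\]
If $b_\beta(s)$ has a finite limit as $\beta\to1$, this limit is the \emph{bias} of $s$. A real number is \emph{limit computable} if it is the limit of a computable sequence of rationals. No rate of convergence is required.

\head{Clocked games and optimality equations.}
For the constructions we allow lower-level steps that take no time. A \emph{clocked game} has a factor $\delta\in(0,1)$ and a set of lower-level states called \emph{ticks}. It is also required to be proper. The \emph{clock} is the number of ticks visited so far in the current round, and a reward received at clock $j$ enters $R_k$ with weight $\delta^j$. Doubly discounted games are the case in which all lower-level states are ticks and $\delta=\gamma$.

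The values of a clocked game are given by the unique bounded solution $U:S\times\N\to\R$ of
\begin{equation}\label{eq:opt}
\begin{aligned}
U(s,j)&=V_\beta(s)=\beta\Big(r(s)+\opt_{t\in E(s)}U(t,0)\Big) && (s\in S_u),\\
U(s,j)&=\delta^{j'}r(s)+\opt_{t\in E(s)}U(t,j') && (s\in S_l),
\end{aligned}
\end{equation}
where $j'=j+1$ if $s$ is a tick and $j'=j$ otherwise. Choosing successors that attain the optimum is an optimal strategy. This is Shapley's argument~\cite{Sha53}: read $1-\beta$ as the probability of stopping on entering $S_u$. By properness, the play stops within $|S|$ steps with a probability bounded away from $0$, so a power of the operator in~\eqref{eq:opt} is a contraction. We write $\|\cdot\|$ for the supremum norm.

\section{Limit Values and Computational Complexity}

We begin with the restrictions that every game satisfies. We then construct games with every bounded pair of lower and upper limits that these restrictions allow.

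\begin{theorem}\label{thm:upper}
Let $s$ be an upper-level state of a doubly discounted game.
\begin{enumerate}
\item The gain $g(s)$ exists, and it can be computed from the game to any precision.
\item From the game one can compute a program for a sequence of rationals whose lower and upper limits are those of $b_\beta(s)$ as $\beta\to1$.
\item If $r$ vanishes on $S_l$, or if there are no chance states, then the gain and the bias of $s$ exist and are rational.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G_n$ be the game in which the terms with $j>n$ are dropped from each $R_k$. If we record $\min(j,n+1)$ in the state, then the optimality equations of $G_n$ form a finite system. Hence, for every $\beta$, both players have optimal strategies that are pure and memoryless on this finite graph. The payoff of each pair of such strategies is a function in $\Q(\beta)$, obtained by solving a linear system. Finitely many functions in $\Q(\beta)$ are totally ordered on some interval $(\beta_0,1)$, and this order is computable. So, near $1$, the value of $G_n$ is a function in $\Q(\beta)$ that we can compute. It is bounded by $K/(1-\beta)$ and has at most a simple pole at $1$. The gain and the bias of $G_n$ are therefore rational.

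Under the hypotheses of item~3, the game equals $G_0$ or, by properness, $G_{|S|}$. This proves item~3. In general, $(1-\beta)V_\beta(s)$ differs from the same quantity for $G_n$ by at most $K\gamma^n$, uniformly in $\beta$. This proves item~1.

For item~2, put $T=1/(1-\beta)$ and $T'=1/(1-\beta')$. Since $\sum_k|\beta^k-\beta'^k|=|T-T'|$ and $|g(s)|\le K$, the function $b_\beta(s)$ is $2K$-Lipschitz in $T$. For $n\ge2$, let $\beta_n$ correspond to $T_n=1+\frac12+\dots+\frac1n$. Using item~1 and the truncated games, compute a rational $q_n$ within $1/n$ of $b_{\beta_n}(s)$. As $T_n\to\infty$ and $T_{n+1}-T_n\to0$, the sequence $(q_n)$ has the required limits.
\end{proof}

\begin{theorem}[Prescribed limits]\label{thm:main}
Let $\gamma\in(0,1)$ be rational. Given a program for a bounded sequence of rationals $(q_n)$ and a rational bound on the sequence, one can construct a doubly discounted game with factor $\gamma$, positive rewards, and an upper-level state $s$ such that
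\[
\liminf_{\beta\to1}b_\beta(s)=\liminf_{n\to\infty}q_n,\qquad
\limsup_{\beta\to1}b_\beta(s)=\limsup_{n\to\infty}q_n .
\]
\end{theorem}

We prove the theorem after describing the parts of the construction.

\head{Reduction to clocked games.}
The first lemma lets us use instantaneous steps and negative rewards.

\begin{lemma}\label{lem:pad}
Let $H$ be a clocked game in which ticks have reward $0$ and every cycle of lower-level states contains a tick. Suppose that $\delta=\gamma^\ell$ with $\ell>|S|$. Then one can construct a rational $\kappa$ and a doubly discounted game with factor $\gamma$, positive rewards and the same upper-level states, whose values exceed those of $H$ by exactly $\kappa\beta/(1-\beta)$.
\end{lemma}

\begin{proof}
Give the lower-level states that are not ticks ranks in $\{1,\dots,\ell-1\}$ that increase along edges. Consider an edge $(s,t)$ with $t\in S_l$. Let $a$ be the rank of $s$, or $0$ if $s$ has none. Let $a'$ be the rank of $t$, or $\ell$ if $t$ is a tick. Replace the edge by a path of $a'-a$ edges through new lower-level states of reward $0$. The $j$-th tick of a round is now at position $j\ell$, and a state of rank $a$ visited at clock $j$ is at position $j\ell+a$. Divide the reward of that state by $\gamma^a$. Discounting every lower-level step by $\gamma$ now gives the payoff of $H$.

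Next, put a new lower-level state of reward $0$ on every edge into $S_u$. Add $c/(1-\gamma)$ to the rewards of these states, and add $c$ to all other rewards. If a round has $n$ lower-level states, its sum grows by
\[
c\,(1+\gamma+\dots+\gamma^{n-1})+\frac{c\,\gamma^n}{1-\gamma}=\frac{c}{1-\gamma}.
\]
Almost surely all rounds are finite. Take $c$ large enough to make all rewards positive, and put $\kappa=c/(1-\gamma)$.
\end{proof}

In particular, if the value of $s$ in $H$ stays bounded as $\beta\to1$, then it equals the bias function of $s$ in the new game. From now on we build a clocked game. Unless we say otherwise, a state is a lower-level state, is not a tick, and has reward $0$.

\head{Circuits.}
A \emph{circuit} of dimension $d$ is an acyclic piece of a game graph with entries $1,\dots,d$ and exits $0,\dots,d$. It contains no ticks and no rewards. If exit $0$ pays $0$ and exit $i$ pays $x_i$, then the values of the entries form a vector $f(x)\in\R^d$. We have $f(cx)=cf(x)$ for $c\ge0$, and $\|f(x)-f(x')\|\le\|x-x'\|$.

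Call a map $\Phi:\R^k\to\R^k$ \emph{simple} if its components are built from the coordinates by sums, rational multiples, $\max$ and $\min$.

\begin{lemma}\label{lem:circuit}
Let $\Phi$ be simple. One can compute a rational $\theta_0>0$ and, for each rational $\theta\in(0,\theta_0]$, a circuit of dimension $2k$ with $f(x,-x)=\theta\,(\Phi(x),-\Phi(x))$ for all $x$.
\end{lemma}

\begin{proof}
For each subexpression $\varphi$ we build two states with values $\pm\theta_\varphi\varphi(x)$, where $\theta_\varphi>0$ is rational. For a coordinate, these are two exits. We can decrease $\theta_\varphi$ at will by moving to exit $0$ with a suitable probability, so any two factors can be made equal. Negation exchanges the two states, and a positive multiple only changes $\theta_\varphi$. A sum uses two fair coins. A maximum uses a player-1 state for the positive copy and a player-2 state for the negative copy. A minimum is dual.
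\end{proof}

\head{Two simple maps.}
Assume for now that $q_n\in[0,1]$ for all $n$. The \emph{code} of a finite binary fraction $\sum_{j\ge1}\alpha_j2^{-j}$, with $\alpha_j\in\{0,1\}$, is the integer $m=\sum_{j\ge1}2\alpha_j4^{j-1}$. Let $\near{x}$ be the distance from $x$ to the nearest integer. The fractional part of $4^{-j}m$ lies in $[\alpha_j/2,\ \alpha_j/2+1/6)$. Hence
\begin{equation}\label{eq:digit}
4\near{4^{-j}m}-1\ \ge\ \tfrac13\ \text{ if }\alpha_j=1,\qquad
4\near{4^{-j}m}-1\ \le\ -\tfrac13\ \text{ if }\alpha_j=0 .
\end{equation}

We use a counter machine with increments, decrements guarded by zero tests, and an instruction that copies counter $c_1$ into an output register. All counters and the register start at $0$. Counter machines compute all computable functions~\cite{Min67}. So we can construct one that outputs, for $n=1,2,\dots$ in turn, the code of a finite binary fraction within $2^{-n}$ of $q_n$. We make sure that it never outputs in two consecutive steps.

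Let $m_N$ be the content of the output register after $N$ steps, and let $p_N$ be the fraction that it codes. Then $m_N\le N$, and $(p_N)$ has the same lower and upper limits as $(q_n)$. Each output stays in the register for at least two consecutive values of $N$.

Describe the machine after $N$ steps by a vector with the following coordinates: a constant $e=1$, one bit for each control state, the counters $c_i$, and the three numbers
\[
t=4^{-N},\qquad \bar c=4^{-N}c_1,\qquad \bar m=4^{-N}m_N ,
\]
which lie in $[0,1]$. The bit ``$c_i\neq0$'' is $\min(c_i,e)$. The negation of a bit $x$ is $e-x$, and conjunction is $\min$. This gives an expression for the bit that says whether a given transition fires. Sums of these bits give the new control bits, and also the bits $\mathit{inc}_i$, $\mathit{dec}_i$, $\mathit{out}$ that say which operation is performed. The remaining updates are
\begin{align*}
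c_i&\leftarrow c_i+\mathit{inc}_i-\mathit{dec}_i, &
\bar c&\leftarrow\tfrac14\big(\bar c+\min(\mathit{inc}_1,t)-\min(\mathit{dec}_1,t)\big),\\
t&\leftarrow\tfrac14t, &
\bar m&\leftarrow\tfrac14\big(\min(\mathit{out},\bar c)+\min(e-\mathit{out},\bar m)\big).
\end{align*}
We obtain a simple map $\Phi$ and a $0/1$ vector $\xi$ such that the coordinates $(e,\bar m)$ of the iterate $\Phi^N(\xi)$ are $(1,4^{-N}m_N)$.

The second map reads digits. The map $(e,x)\mapsto(e,\min(2x,e-2x))$ sends $(1,\near{u})$ to $(1,\near{2u})$. Let $\Psi$ be this map applied twice. Since $0\le4^{-N}m_N\le1/4$, we have
\begin{equation}\label{eq:psi}
\Psi^{N-j}(1,4^{-N}m_N)=(1,\near{4^{-j}m_N})\qquad(0\le j\le N).
\end{equation}

Fix circuits $f_\Phi$ and $f_\Psi$ from Lemma~\ref{lem:circuit} with a common factor $\theta\le1$. The states and edges of the game below do not depend on $\delta$. We can therefore choose $\delta=\gamma^\ell$ with $\ell$ larger than the number of states and
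\begin{equation}\label{eq:delta}
\delta\le10^{-3},\qquad\delta\le(\theta/2)^2 .
\end{equation}

\head{The upper level.}
The main state $A$ is an upper-level state with reward $0$. Its only successor $M$ is defined at the end of the construction. We write
\[
\eps=1-\beta,\qquad V=V_\beta,\qquad y=V(A).
\]
For a constant $c$, let $A^c$ be an upper-level state with reward $c$ and successor $M$. Let $P_0$ be an upper-level state with reward $0$ and successor $A$. Let $P_1$ be an upper-level state with reward $2$ and successor $A^{-2}$. By~\eqref{eq:opt},
\begin{equation}\label{eq:rails}
V(A^c)=y+\beta c,\qquad V(P_0)=\beta y,\qquad V(P_1)=\beta(y+2\eps).
\end{equation}

We next create values slightly above and below $y$. The upper-level states $B$ and $B^\circ$ have rewards $3$ and $0$. Both lead to the same player-2 state $W$, at which player~2 has two moves:
\begin{itemize}
\item pass through a state of reward $1$ to $A^{-3}$; or
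\item go to a chance state, which leads to $B^\circ$ with probability $1-\delta^2$, and through a tick back to $W$ with probability $\delta^2$.
\end{itemize}
The upper-level states $C$ and $C^\circ$ belong to a mirror image of this gadget. In it all rewards are negated, the choice belongs to player~1, and $A^{3}$ replaces $A^{-3}$. Put
\[
\Delta=V(B)-y,\qquad\Delta'=y-V(C),\qquad D=\min(\Delta,\Delta').
\]

\begin{lemma}\label{lem:gaps}
Suppose that $y\in[0,1]$ for all $\beta$. Then $\Delta$ and $\Delta'$ tend to $0$ as $\beta\to1$. For $\beta$ close to $1$ we have $\Delta,\Delta'\in[D,3D]$ and $0<\eps\le D^3$.
\end{lemma}

\begin{proof}
Let $h(x)=\sup_{j\ge0}\delta^{2j}(x-\delta^j)$. This function is convex and nondecreasing. It vanishes for $x\le0$. For $x>0$ we have $0<h(x)\le x^3$, because a term is positive exactly when $\delta^j<x$.

By~\eqref{eq:rails} and $V(B)=V(B^\circ)+3\beta$, we have $V(B^\circ)-V(A^{-3})=\Delta$. So the bounded sequence $u(j)=V(B^\circ)-U(W,j)$ satisfies $u(j)=\max\{\Delta-\delta^j,\ \delta^2u(j+1)\}$. Unfolding this gives $u(0)=h(\Delta)$, and hence $V(B^\circ)=\beta\,(V(B^\circ)-h(\Delta))$. Substituting $V(B^\circ)=y+\Delta-3\beta$, and arguing in the same way for the mirror image, we get
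\[
\beta\,h(\Delta)=\eps\,(3\beta-y-\Delta),\qquad
\beta\,h(\Delta')=\eps\,(3\beta+y-\Delta').
\]
Let $\beta>1/2$. If $\Delta\le0$, then the first equation has left side $0$ and a positive right side. So $\Delta>0$, and likewise $\Delta'>0$. It follows that $h(\Delta),h(\Delta')\le5\eps$, so $\Delta$ and $\Delta'$ tend to $0$.

For $\beta$ close to $1$, the two equations now place $h(\Delta)$ and $h(\Delta')$ in $[\frac32\eps,\frac92\eps]$. Convexity and $h(0)=0$ give $h(cD)\ge c\,h(D)$ for $c\ge1$. Hence $\max(\Delta,\Delta')\le3D$. Finally, $\eps\le h(D)\le D^3$.
\end{proof}

\head{Timed loops.}
The \emph{relative value} of a state $s$ at clock $j$ is $U(s,j)-y$. The next gadget iterates a circuit for a number of steps that is set by $\Delta$ and $\Delta'$. Its relative values stay constant while these two numbers vary over a wide interval.

A \emph{timed loop} is specified by a circuit $f$ of dimension $d$, a vector $z\in\Q^d$, upper-level states $X_1,\dots,X_d$, and a rational \emph{scale} $\sigma\in(0,1]$. Put $z_0=0$, $X_0=A$, and
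\[
w_j=\sigma\delta^j,\qquad x_i=V(X_i)-y,\qquad x=(x_1,\dots,x_d).
\]
The loop has player-1 states $L_0,\dots,L_d$, and exit $i$ of the circuit is $L_i$. At $L_i$ player~1 has two moves.
\begin{itemize}
\item \emph{Stop.} Then player~2 either moves through a state of reward $-\sigma$ to $B$, or moves through a state of reward $\sigma(1+z_i)$ to $X_i$.
\item \emph{Continue.} With probability $1/2$ the play moves to $A$. With probability $1/2$ it moves through a tick to entry $i$ of the circuit, or to $L_0$ if $i=0$.
\end{itemize}
There is also a mirror image $L'$ of $L_0$, in which the players are exchanged, the rewards are negated, and $C$ replaces $B$. For $1\le i\le d$, the \emph{output} $O_i$ is a fair coin between $L_i$ and $L'$.

\begin{lemma}\label{lem:loop}
Let $N\ge1$. Suppose that $\Delta,\Delta'\in[3w_N,\,w_{N-1}]$, that $\|z\|\le1/8$, and that $\|x\|\le w_N/8$. Then, for $0\le j\le N$, the vector of relative values of the outputs at clock $j$ is
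\[
2^{\,j-N-1}\,f^{N-j}(w_Nz+x).
\]
\end{lemma}

\begin{proof}
Let $v_i(j)$ be the relative value of $L_i$ at clock $j$. By~\eqref{eq:opt},
\[
v_i(j)=\max\Big\{\min\{\Delta-w_j,\ w_j(1+z_i)+x_i\},\ \ \tfrac12F_i(v(j+1))\Big\},
\]
where $F_0(v)=v_0$ and $F_i(v)=v_0+f_i(v_1-v_0,\dots,v_d-v_0)$ for $i\ge1$. Each $F_i(v)$ lies between the least and the greatest coordinate of $v$.

For $j>N$, stopping gives at most $\frac98w_{N+1}+\frac18w_N\le w_N$. The supremum $v^*$ of the $v_i(j)$ over all $i$ and all $j>N$ is finite, and it satisfies $v^*\le\max\{w_N,v^*/2\}$. Thus $v^*\le w_N$.

For $j=N$, continuing therefore gives at most $w_N/2$. On the other hand, $\Delta-w_N\ge2w_N$, and $w_N(1+z_i)+x_i$ lies in $[\frac34w_N,\frac54w_N]$. So $v_i(N)=w_N+w_Nz_i+x_i>0$.

For $j<N$, stopping gives at most $\Delta-w_{N-1}\le0$. By downward induction on $j$, continuing gives a positive amount and is optimal. Since $f$ is homogeneous, for all $j\le N$ we obtain
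\[
v_0(j)=2^{\,j-N}w_N,\qquad
v_i(j)=2^{\,j-N}\big(w_N+f^{N-j}(w_Nz+x)_i\big)\quad(i\ge1).
\]
The negative of the relative value of $L'$ satisfies the equation for $v_0$, with $\Delta'$ in place of $\Delta$. So $L'$ has relative value $-2^{\,j-N}w_N$. Averaging proves the lemma.
\end{proof}

\head{The complete game.}
For each scale $\sigma\in\{1,\frac1{10},\frac1{100}\}$ we build a \emph{module} from the following parts.
\begin{enumerate}
\item The first timed loop has circuit $f_\Phi$, vector $z=\frac18(\xi,-\xi)$ and scale $\sigma$. All of its states $X_i$ are equal to $A$.
\item Four upper-level states $Y_1,\dots,Y_4$ of reward $0$ lead to the outputs of the first loop for the coordinates $e,\ \bar m,\ -e,\ -\bar m$, in this order.
\item The second timed loop has circuit $f_\Psi$, vector $z=0$, scale $\sigma$, and $X_i=Y_i$.
\item A chance state $Z$ leads to the outputs $O_2$ and $O_3$ of the second loop, with probabilities $4/5$ and $1/5$.
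\item In a \emph{query}, player~1 either moves to $P_0$ or lets player~2 choose between $P_1$ and $Z$.
\item The entry of the module is a tick followed by a fair coin. The coin either starts a query or returns to the entry.
\end{enumerate}
At the state $M$, player~1 selects two of the three modules, and player~2 selects which of the two is entered. The value of $M$ is thus the median of the values of the three modules.

Every cycle of lower-level states contains a tick, and ticks have reward $0$. The coin in part~6 starts a query with probability $1/2$, after which the play cannot return to that coin in the same round. Every other cycle of lower-level states contains a chance state that moves to $S_u$ with probability at least $1/2$. So the game is proper, and Lemma~\ref{lem:pad} applies to it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $q_n\in[0,1]$ for all $n$, and consider the game above.

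\emph{Step 1: the value of $A$.}
The value of a query at clock $j$ is
\[
\max\{V(P_0),\ \min\{V(P_1),U(Z,j)\}\}.
\]
By~\eqref{eq:rails}, this equals $\beta(y+2\eps\tau_j)$ for some $\tau_j\in[0,1]$. A module entered at clock $0$ starts its query at clock $j\ge1$ with probability $2^{-j}$. Its value is therefore $\beta(y+2\eps Q_\sigma)$, where $Q_\sigma=\sum_{j\ge1}2^{-j}\tau_j\in[0,1]$. Let $Q$ be the median of the three numbers $Q_\sigma$. Then $y=\beta^2(y+2\eps Q)$, that is,
\begin{equation}\label{eq:y}
y=\frac{2\beta^2}{1+\beta}\,Q .
\end{equation}
In particular, $y\in[0,1]$ for all $\beta$, and Lemma~\ref{lem:gaps} applies. In the rest of the proof $\beta$ is close to $1$.

\emph{Step 2: at least two modules have a horizon.}
Say that the module of scale $\sigma$ has \emph{horizon} $N$ if
\[
3\sigma\delta^N\le D\le\sigma\delta^{N-1}/3 .
\]
By Lemma~\ref{lem:gaps}, this implies $\Delta,\Delta'\in[3w_N,w_{N-1}]$. A module has no horizon only if $D\in(\sigma\delta^k/3,\ 3\sigma\delta^k)$ for some $k$. By~\eqref{eq:delta}, the numbers $\sigma\delta^k$ for distinct pairs $(\sigma,k)$ differ by a factor of at least $10$. So these intervals are disjoint, and at least two modules have a horizon.

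Define $\nu=\nu(\beta)$ by $\delta^\nu\le D<\delta^{\nu-1}$. A horizon $N$ satisfies $\delta^{N+1}<D<\delta^{N-1}$, so $N\in\{\nu-1,\nu\}$. Moreover, $\nu\to\infty$ as $\beta\to1$.

\emph{Step 3: a module with horizon $N$ satisfies $|Q_\sigma-p_N|\le2^{-N}$.}
Put $a=w_N(\theta/2)^N/16$. By~\eqref{eq:delta}, we have $(\theta/2)^Na\ge\delta^{2N}/1600$. By Lemma~\ref{lem:gaps}, we have $\eps\le D^3\le\delta^{3N-3}$. Hence, for $\beta$ close to $1$,
\begin{equation}\label{eq:margin}
3\eps\le(\theta/2)^Na/30 .
\end{equation}

Apply Lemma~\ref{lem:loop} to the first loop, for which $x=0$. At clock $0$ its outputs have relative values $a\,(\Phi^N(\xi),-\Phi^N(\xi))$. The successors of $Y_1,\dots,Y_4$ thus have relative values
\[
x^*=a\,(1,\ 4^{-N}m_N,\ -1,\ -4^{-N}m_N).
\]
For the second loop we get $x_i=V(Y_i)-y=x^*_i-\eps(y+x^*_i)$, so $\|x-x^*\|\le2\eps$. By~\eqref{eq:margin}, $\|x\|\le a+2\eps\le2a\le w_N/8$. So Lemma~\ref{lem:loop} applies to the second loop too.

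Since $f_\Psi$ is nonexpansive, replacing $x$ by $x^*$ in the formula of Lemma~\ref{lem:loop} changes each output by at most $\eps$. By~\eqref{eq:psi}, for $1\le j\le N$ the relative value of $Z$ at clock $j$ is therefore within $\eps$ of
\[
\frac{a}{10}\,(\theta/2)^{N-j}\,\big(4\near{4^{-j}m_N}-1\big).
\]
Let $\alpha_j$ be the $j$-th digit of $p_N$. By~\eqref{eq:digit} and~\eqref{eq:margin}, the relative value of $Z$ is at least $2\eps$ if $\alpha_j=1$, and at most $-2\eps$ if $\alpha_j=0$. By~\eqref{eq:rails}, the relative values of $P_0$ and $P_1$ lie in $[-2\eps,2\eps]$. Hence $\tau_j=\alpha_j$ for $1\le j\le N$, which proves the claim.

\emph{Step 4: the limits.}
The median of three numbers lies between any two of them. Steps 2 and~3 therefore give
\begin{equation}\label{eq:sandwich}
\min(p_{\nu-1},p_\nu)-2^{1-\nu}\ \le\ Q\ \le\ \max(p_{\nu-1},p_\nu)+2^{1-\nu}.
\end{equation}
By~\eqref{eq:y}, $y-Q\to0$. Hence $\liminf y\ge\liminf q_n$ and $\limsup y\le\limsup q_n$.

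The values are continuous in $\beta$, by the Lipschitz bound in the proof of Theorem~\ref{thm:upper}. So $D$ is continuous and positive, and it tends to $0$. Therefore $\nu$ takes every sufficiently large integer value on each interval $(\beta_0,1)$. For every $n$ there is a time $N_n\ge n$ such that $p_{N_n-1}$ and $p_{N_n}$ both equal the $n$-th output fraction. For large $n$ we can choose $\beta_n\to1$ with $\nu(\beta_n)=N_n$. Then~\eqref{eq:sandwich} gives $V_{\beta_n}(A)-q_n\to0$. So $y$ has exactly the lower and upper limits of $(q_n)$.

Finally, write a general bounded sequence as $c+c'q_n$, with $c$ and $c'>0$ rational and $q_n\in[0,1]$. Multiply all rewards by $c'$, and let $s$ be an upper-level state with reward $c$ and successor $M$. Its value is $\beta c+c'y$, which is bounded and has the required limits. By Lemma~\ref{lem:pad}, this value is the bias function of $s$ in a doubly discounted game with factor $\gamma$ and positive rewards.
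\end{proof}

\head{The possible biases.}
Theorems~\ref{thm:upper} and~\ref{thm:main} together say what replaces the ordered field property in the limit.

\begin{corollary}\label{cor:reals}
Fix a rational $\gamma\in(0,1)$. A real number is the bias of a state in a doubly discounted game with factor $\gamma$ if and only if it is limit computable. There are also games in which the bias function is bounded and has no limit. Both statements remain true if all rewards must be positive.
\end{corollary}

For example, $\pi$ is a bias, and so is Chaitin's halting probability $\Omega$, which is not computable. There is also a consequence for strategies. A pair of pure finite-memory strategies yields a finite Markov chain, and its payoff is a function in $\Q(\beta)$. If the bias of $s$ is irrational or does not exist, then no such pair is optimal from $s$ for all $\beta$ close to $1$.

\head{Complexity of the bias.}
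Both theorems are effective, so they also classify the decision problems.

\begin{corollary}\label{cor:complexity}
Fix a rational $\gamma\in(0,1)$, and consider doubly discounted games with factor $\gamma$ and positive rewards.
\begin{enumerate}
\item Under the promise that the bias of a given state exists and is $0$ or $1$, it is undecidable which case holds.
\item Deciding whether a given state has a bias is $\Pi^0_3$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
For item~1, let $q_n=1$ if a given Turing machine halts within $n$ steps, and $q_n=0$ otherwise. Then apply Theorem~\ref{thm:main}.

For item~2, the bias exists if and only if the sequence of Theorem~\ref{thm:upper} is Cauchy. This is a $\Pi^0_3$ condition. For hardness, recall that finiteness of a computably enumerable set is $\Sigma^0_2$-complete~\cite{Soa87}. So it is $\Pi^0_3$-hard to decide whether all sets of a uniformly enumerable family $(I_k)_{k\ge0}$ are finite. Enumerate the family, with at most one new element per step. Put $q_{2n}=2^{-k}$ if step $n$ adds a new element to $I_k$, and let all other terms be $0$. If all $I_k$ are finite, the sequence tends to $0$. Otherwise it takes both the value $0$ and some value $2^{-k}$ infinitely often. Theorem~\ref{thm:main} completes the reduction.
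\end{proof}

\head{Markov decision processes.}
By item~3 of Theorem~\ref{thm:upper}, the construction needs chance states and lower-level rewards. In our games, all upper-level states have the same gain and bias functions that are bounded near $1$. Under these conditions, oscillation also needs both players. This is an instance of the known principle that convexity forces the vanishing-discount limit to exist~\cite{DFIZ16}. We include a short proof.

\begin{proposition}
Suppose that all upper-level states of a doubly discounted MDP have the same gain, and that their bias functions are bounded as $\beta\to1$. Then each of these states has a bias.
\end{proposition}

\begin{proof}
By symmetry, assume that the only player is player~1. Subtract the gain from the upper-level rewards, so that the values are bounded. Let $\mathcal T(v)$ be the vector of values of a single round with terminal payoffs $v\in\R^{S_u}$. The map $\mathcal T$ is monotone and convex, and it commutes with adding constants. Index the values by $\lambda=(1-\beta)/\beta$, so that $\mathcal T(V_\lambda)=(1+\lambda)V_\lambda$.

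Let $u$ be an accumulation point of $V_\lambda$ as $\lambda\to0$. Then $\mathcal T(u)=u$. Given $\eta>0$, choose $\lambda$ with $\|V_\lambda-u\|\le\eta$. For $0<\mu<\lambda$, put $v=(1-\mu/\lambda)u+(\mu/\lambda)V_\lambda$. Convexity gives
\[
\mathcal T(v)\le v+\mu V_\lambda\le v+\mu(v+\eta),
\]
and hence $\mathcal T(v+\eta)\le(1+\mu)(v+\eta)$. As $V_\mu$ is the fixed point of the monotone contraction $\mathcal T/(1+\mu)$, it follows that $V_\mu\le v+\eta\le u+2\eta$. So every accumulation point is at most $u$. Since $u$ was an arbitrary accumulation point, there is only one.
\end{proof}

\section{Conclusion}

We have determined how far the rationality of the bias in two-level games extends when the lower level gets discounted rewards of its own. For proper games with rational data, the gain remains computable. The bias can be any limit-computable real and no other number, and its existence is $\Pi^0_3$-complete. These results concern the limit $\beta\to1$; they make no claim about computing the value for a fixed $\beta$. We leave open whether the bias of a doubly discounted MDP always exists, and whether it is rational when it does.

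\end{document}
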